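\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Ld}{\mathcal{L}_{data}}
\newcommand{\Lo}{\mathcal{L}_{ODE}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}

\title{\textbf{Conflict-gated training with momentum:\\ convergence, divergence and the admissible learning rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINNs) for epidemic models are trained on a data loss and a physics loss whose gradients may oppose each other. Conflict-gated gradient scaling (CGGS) weights the physics gradient by an exponential moving average, with momentum $\alpha$, of a gated ratio of gradient norms. Golooba and Woldegerima proved an $O(1/T)$ rate for $\alpha=0$ and left open the case $\alpha>0$, which is the one they run. We settle this case. A joint Lyapunov function gives the $O(1/T)$ rate for every $\alpha\in[0,1)$, with the same descent constant and a larger range of learning rates, whenever an explicit lag number is at most $1/4$. The lag number is zero at $\alpha=0$, so the earlier theorem is a special case. The condition is necessary up to an absolute constant: for all parameters with a large lag number, there are smooth nonnegative losses on which the data loss tends to $+\infty$ from an open set of initial points. Under the original assumptions alone, we show that the critical ratio of the gradient bound to the regularization tends to $2(1+\alpha)/\alpha$ as the gate sharpens, and we locate it within $5\%$ at the published hyperparameters. Finally, a one-line safeguard removes the lag condition, and we find its exact learning-rate limit.
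\end{abstract}

\section{Introduction}

Compartmental models such as SEIR describe an outbreak through a few differential equations, while surveillance supplies a small number of noisy counts. Physics-informed neural networks \cite{raissi} use both sources by fitting one network to the counts and to the equations. Training is then sensitive to the relative weight of the two losses, since their gradients can differ in size and in direction.

Several methods choose this weight during training. Learning rate annealing \cite{wang} sets it to an exponential moving average (EMA) of a ratio of gradient magnitudes, and MetaBalance \cite{he} uses a ratio of such averages. Du et al.\ \cite{du} switch an auxiliary gradient off when its cosine with the main gradient is negative. Golooba and Woldegerima \cite{gw} combined magnitude balancing and gating in CGGS. For an $L$-smooth data loss with infimum $\mathcal L^*$, their main theorem states that
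\begin{equation}\label{eq:old}
\min_{0\le t<T}\|\nabla\Ld(\theta_t)\|^2\le\frac{2(\Ld(\theta_0)-\mathcal L^*)}{c\,\eta\,T}
\qquad\text{if }\alpha=0\text{ and }\eta\le\frac{c}{4L}.
\end{equation}
Here $\alpha$ is the EMA momentum, $\eta$ is the learning rate, and $c\in[\frac12,1)$ depends on the gate.

The experiments of \cite{gw} use $\alpha=0.9$, and that paper lists a Lyapunov proof for $\alpha>0$ as an open problem. The difficulty is that a weight acquired while the physics gradient was small or cooperative is still applied after that gradient has become large and conflicting. The update can then point uphill, so arguments that need a descent direction for the data loss at every step, such as those of \cite{du,gw}, do not apply.

We determine when these uphill steps are harmless. Let $G$ bound the gradients, let $\epsilon$ be the regularization in the denominator of the weight, and let $L_p\le\infty$ be the smoothness constant of the physics loss. If the initial weight is at most $G/\epsilon$, the deciding quantity is the \emph{lag number}
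\[
\chi=\frac{\alpha G}{\epsilon}\,\min\Bigl\{1,\ \frac{2\eta L_p}{1-\alpha}\Bigr\}.
\]
The paper makes four contributions.
\begin{enumerate}
\item We prove that the unmodified EMA iteration converges at the rate $O(1/T)$ for every $\alpha\in[0,1)$ if $\chi\le1/4$ and $\eta\le1/(3L)$ (Theorem~\ref{thm:main}). This result contains \eqref{eq:old}.
\item We construct divergent examples for every choice of parameters with $\chi\ge10^6$ (Theorem~\ref{thm:diverge}). For small $\epsilon$, the largest safe learning rate therefore has the exact order $\min\{1/L,\ (1-\alpha)\epsilon/(\alpha GL_p)\}$ (Corollary~\ref{cor:order}).
\item Under the assumptions of \cite{gw} alone, we find a threshold that is asymptotically exact for sharp gates. For the gate analysed there and the published hyperparameters, small learning rates converge if $G/\epsilon\le4.08$, and no learning rate is safe if $G/\epsilon\ge4.26$ (Proposition~\ref{prop:alternate} and Theorem~\ref{thm:threshold}).
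\item We give a safeguarded EMA that converges for every $\alpha$ and $\epsilon$ with no assumption on the physics gradient, and we find its exact learning-rate limit (Theorem~\ref{thm:safe}).
\end{enumerate}

\section{Mathematical formulation}

Let $\theta$ be the parameters of a network that approximates the compartments. The data loss $\Ld$ is the mean squared error on the observations, and the physics loss $\Lo$ is the mean squared residual of the differential equations. As in \cite{gw}, the analysis uses only the regularity of these two functions. The additional penalty for logical constraints is treated in Corollary~\ref{cor:logic}.

\subsection{The update rule}

Write $\g_t=\nabla\Ld(\theta_t)$, $\p_t=\nabla\Lo(\theta_t)$ and $a_t=\|\g_t\|$. Let $s_t$ be the cosine of the angle between $\g_t$ and $\p_t$, with $s_t=0$ if either vanishes, and put $s_t^-=\max\{-s_t,0\}$. Fix $\alpha\in[0,1)$, $\kappa\ge0$, $\epsilon>0$, $\eta>0$ and an initial weight $w_{-1}\ge0$. The CGGS iteration is
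\begin{equation}\label{eq:cggs}
\lambda_t=\frac{\gamma_t\,a_t}{\|\p_t\|+\epsilon},\qquad
w_t=\alpha w_{t-1}+(1-\alpha)\lambda_t,\qquad
\dd_t=\g_t+w_t\p_t,\qquad
\theta_{t+1}=\theta_t-\eta\dd_t .
\end{equation}
In \cite{gw} the weight $w_t$ is denoted $\hat\lambda^{(t)}$ and starts at $1$. Two forms of the gate $\gamma_t$ appear there, the first in the theorem and the second in the pseudocode. With $\sigma(x)=1/(1+e^{-x})$, we attach a constant $M\in(0,\frac12]$ to each:
\begin{align*}
\text{exact gate:}\quad&\gamma_t=\sigma(\kappa s_t),& M&=M_\kappa:=\max_{0\le s\le1}\frac{s}{1+e^{\kappa s}};\\
\text{floored gate:}\quad&\gamma_t=\sigma\Bigl(\frac{\kappa\langle\g_t,\p_t\rangle}{\max\{a_t\|\p_t\|,\epsilon\}}\Bigr),& M&=\tfrac12 .
\end{align*}
We put $c=1-M$; for the exact gate this is the constant in \eqref{eq:old}. Our results cover both gates unless stated otherwise. Both satisfy
\begin{equation}\label{eq:gate}
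0<\gamma_t\le\sigma(\kappa)<1,\qquad s_t^-\gamma_t\le M,\qquad
\gamma_t\le\tfrac12\ \text{ if }s_t\le0,\qquad \gamma_t=\tfrac12\ \text{ if }\p_t=0 .
\end{equation}

\subsection{Regularity conditions and the lag number}

\begin{assumption}[Data loss]\label{ass:data}
$\nabla\Ld$ is $L$-Lipschitz and $\mathcal L^*=\inf\Ld>-\infty$.
\end{assumption}

\begin{assumption}[Bounded gradients]\label{ass:grad}
$\|\g_t\|\le G$ and $\|\p_t\|\le G$ for all $t$.
\end{assumption}

\begin{assumption}[Physics loss]\label{ass:phys}
$\nabla\Lo$ is $L_p$-Lipschitz, where $0<L_p\le\infty$.
\end{assumption}

Assumptions~\ref{ass:data} and~\ref{ass:grad} are exactly the hypotheses of \cite{gw}. Assumption~\ref{ass:phys} adds nothing when $L_p=\infty$. We write $\Delta=\Ld(\theta_0)-\mathcal L^*$ and recall the standard consequence of Assumption~\ref{ass:data},
\begin{equation}\label{eq:smooth}
\Ld(\theta_{t+1})\le\Ld(\theta_t)-\eta\Bigl(\langle\g_t,\dd_t\rangle-\frac{L\eta}{2}\|\dd_t\|^2\Bigr).
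\end{equation}

Let $Q_t=\max\{\|\p_t\|,\epsilon\}$. Let $\Lambda>0$ be any number with $w_{-1}\le\Lambda$ and $a_t/Q_t\le\Lambda$ for all $t$. Under Assumption~\ref{ass:grad} one can always take $\Lambda=\Lambda_{\max}:=\max\{w_{-1},G/\epsilon\}$. Since $\lambda_t\le a_t/Q_t$, induction gives $0\le w_t\le\Lambda$. We define
\begin{equation}\label{eq:chi}
\chi=\min\Bigl\{\frac{\alpha G}{\epsilon},\ \frac{2\alpha\eta L_p\Lambda}{1-\alpha}\Bigr\},
\qquad
\Theta=\frac{\alpha G}{2(1+\alpha)\epsilon},
\end{equation}
where the second entry of the minimum is omitted if $L_p=\infty$. For $\Lambda=G/\epsilon$, this is the lag number of the introduction.

\section{Gradient pathology under momentum}\label{sec:pathology}

We begin with the ways in which the EMA can fail. Say that CGGS \emph{escapes} on a pair of losses on $\mathbb R^2$ if, for every $\theta_0$ in some open disc,
\[
\|\g_t\|=G\ \text{ and }\ \|\p_t\|\le G\ \text{ for all }t,\qquad\text{and}\qquad\Ld(\theta_t)\to+\infty .
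\]

\subsection{Prescribed trajectories}

We first choose the gradients and then construct losses that have them, a device familiar from worst-case analysis by interpolation \cite{thg}. Fix a unit vector $\mathbf u=(A,B)$ with $A,B>0$, and numbers $P_t\in[-G,G]$. Run \eqref{eq:cggs} formally from the origin with $\g_t=-G\mathbf u$ and $\p_t=(0,P_t)$. Call the resulting points $\bar\theta_t=(z_t,y_t)$, and put $x_t=\langle\mathbf u,\bar\theta_t\rangle$. Then
\begin{equation}\label{eq:formal}
z_t=A\eta G\,t,\qquad y_{t+1}-y_t=\eta(BG-w_tP_t),\qquad x_{t+1}-x_t=\eta(G-Bw_tP_t).
\end{equation}
Let $U_t$ be the open disc with centre $\bar\theta_t$ and radius $\rho=A\eta G/12$. Distinct centres are at distance at least $12\rho$.

\begin{lemma}[Realization]\label{lem:realize}
Suppose that $x_t\to-\infty$ and that $\nabla\Lo=(0,P_t)$ on $U_t$ for each $t$. For every $L>0$ there is a convex, nonnegative, $L$-smooth $\Ld$ such that CGGS escapes.
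\end{lemma}

\begin{proof}
Let $X=\rho+\sup_tx_t$, which is finite. Let $\varphi\ge0$ be the Huber function with $\varphi(0)=0$ and $\varphi'(x)=\max\{-G,\min\{Lx,G\}\}$. Set $\Ld(\theta)=\varphi(\langle\mathbf u,\theta\rangle-X-G/L)$. Its gradient is $-G\mathbf u$ on every $U_t$. If $\theta_0\in U_0$, induction shows that the true run has the prescribed gradients and weights, and that $\theta_t=\bar\theta_t+\theta_0\in U_t$. Since $x_t\to-\infty$, the data loss tends to $+\infty$.
\end{proof}

\subsection{Divergence at every learning rate}

In the first example, a small physics gradient raises the weight, and a large conflicting one follows at the next step.

\begin{proposition}[Alternating conflict]\label{prop:alternate}
Suppose that $\Theta>1/\sigma(\kappa)$ for the exact gate, or that $\Theta>2$ for the floored gate. For all $\eta,L>0$ and $w_{-1}\ge0$, CGGS escapes on some pair of nonnegative losses such that $\Ld$ is convex and $L$-smooth, and $\Lo$ is $C^\infty$ with bounded Hessian.
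\end{proposition}

\begin{proof}
Take $P_t=-\epsilon r$ for even $t$ and $P_t=G$ for odd $t$. For the exact gate, $r\in(0,G/\epsilon]$ will be small, and the gate at even times is $\gamma=\sigma(\kappa B)$. For the floored gate take $r=0$, so that $\gamma=\frac12$. At even times $\lambda_t=\gamma G/(\epsilon(1+r))$. Keeping only these terms of the EMA, we have for odd $t$
\[
w_t\ge(1-\alpha)(\alpha+\alpha^3+\dots+\alpha^t)\frac{\gamma G}{\epsilon(1+r)}\ \longrightarrow\ \frac{2\Theta\gamma}{1+r}.
\]
At even times we use $w_t\le\Lambda_{\max}$. By \eqref{eq:formal},
\[
\limsup_{k\to\infty}\frac{x_{2k+2}-x_{2k}}{\eta G}\le2+\frac{\Lambda_{\max}\epsilon r}{G}-\frac{2\Theta B\gamma}{1+r}.
\]
By hypothesis, the right side is negative for $B$ close to $1$ and $r$ small. The increments of $x_t$ are bounded, so $x_t\to-\infty$.

Let $\psi:\mathbb R^2\to[0,1]$ be $C^\infty$, equal to $1$ on the unit disc and zero outside the disc of radius $2$. For $\theta=(z,y)$ put
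\[
\Lo(\theta)=2\rho G+\sum_{t\ge0}\psi\Bigl(\frac{\theta-\bar\theta_t}{\rho}\Bigr)P_t\,(y-y_t).
\]
The summands have separated supports, so this function is nonnegative and $C^\infty$ with bounded Hessian. Lemma~\ref{lem:realize} applies.
\end{proof}

\subsection{Divergence with a prescribed smoothness constant}

The Hessian in Proposition~\ref{prop:alternate} grows as $\eta$ decreases. To obtain the correct dependence on $L_p$ and on $1-\alpha$, the physics gradient must instead change slowly. This creates a second difficulty: the steps that raise $\Ld$ lower $\Lo$, which has to remain bounded below. We use the following extension theorem.

\begin{lemma}[Azagra, Le Gruyer and Mudarra {\cite[Theorem 3.4]{alm}}]\label{lem:extend}
Let $E\subset\mathbb R^n$, $F:E\to\mathbb R$, $J:E\to\mathbb R^n$ and $K>0$. Suppose that for all $\theta,\theta'\in E$,
\begin{equation}\label{eq:wells}
F(\theta')-F(\theta)-\tfrac12\langle J(\theta)+J(\theta'),\theta'-\theta\rangle
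\le\frac K4\|\theta'-\theta\|^2-\frac1{4K}\|J(\theta')-J(\theta)\|^2 .
\end{equation}
Put $\Phi(x)=\inf_{\theta\in E}\{F(\theta)+\langle J(\theta),x-\theta\rangle+\frac K2\|x-\theta\|^2\}+\frac K2\|x\|^2$, and let $\operatorname{conv}\Phi$ be its convex envelope. Then $\tilde F=\operatorname{conv}\Phi-\frac K2\|\cdot\|^2$ has a $K$-Lipschitz gradient, and $\tilde F=F$, $\nabla\tilde F=J$ on $E$.
\end{lemma}

If $F-\|J\|^2/(2K)\ge C$ on $E$, then $C+\frac K2\|\cdot\|^2$ is a convex minorant of $\Phi$, and so $\tilde F\ge C$. Hence $\tilde F$ is bounded below whenever $F$ is bounded below and $J$ is bounded.

\begin{thm}[Divergence at large lag]\label{thm:diverge}
Let $\alpha\in(0,1)$, $\kappa\ge0$, $\eta,\epsilon,G,L>0$, $L_p\in(0,\infty]$ and $0\le w_{-1}\le G/(2\epsilon)$. Suppose that $\chi\ge10^6$, where $\chi$ is computed with $\Lambda=G/\epsilon$. Then CGGS escapes on some pair of nonnegative losses such that $\Ld$ is convex and $L$-smooth, and $\Lo$ is $L_p$-smooth.
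\end{thm}

The default $w_{-1}=1$ is covered, because $\chi\ge10^6$ implies $G/\epsilon\ge10^6$.

\begin{proof}
Take $\mathbf u=(\frac35,\frac45)$, so that $\rho=\eta G/20$. Set
\[
N=\Bigl\lceil\frac{36}{1-\alpha}\Bigr\rceil,\qquad \nu=N(1-\alpha)\in[36,37),\qquad D=8\nu,\qquad \delta=\frac{D(1-\alpha)}{\alpha}.
\]
Let $(r_t)$ have period $3N$, with $r_j=\delta\max\{0,\min\{j,2N-j\}\}$ for $0\le j<3N$. It rises for $N$ steps, falls for $N$ steps and rests for $N$ steps. Put $P_t=\epsilon r_t$. Since $D\nu<11000\le\alpha G/\epsilon$, we have $0\le P_t\le\epsilon D\nu/\alpha\le G$.

Normalize the weight by $\omega_t=2\epsilon w_t/G$. Here $s_t\le0$ for all $t$, so \eqref{eq:gate} gives
\begin{equation}\label{eq:omega}
\omega_t=\alpha\omega_{t-1}+(1-\alpha)v_t,\qquad 0\le v_t\le\frac1{1+r_t},\qquad v_t=1\ \text{ if }r_t=0 .
\end{equation}
In particular $0\le\omega_t\le1$. Equations \eqref{eq:formal} become
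\begin{equation}\label{eq:xy}
x_{t+1}-x_t=\eta G\bigl(1-\tfrac25\omega_tr_t\bigr),\qquad
y_{t+1}-y_t=\eta G\bigl(\tfrac45-\tfrac12\omega_tr_t\bigr).
\end{equation}
In Steps 1 and 2, time is counted from the start of the period under consideration.

\smallskip\noindent\emph{Step 1: the data loss grows.}
Every period after the first is preceded by a rest, so $\omega_0\ge1-\alpha^N\ge1-e^{-36}$. Using $\omega_j\ge\alpha^j\omega_0$,
\[
\sum_{j<3N}\omega_jr_j\ge\omega_0\,\delta\sum_{j=1}^Nj\alpha^j
=\omega_0\,\frac{D}{1-\alpha}\bigl(1-(1+\nu)\alpha^N\bigr)\ge7.9\,N,
\]
because $D/(1-\alpha)=8N$. By \eqref{eq:xy}, $x_t$ falls by at least $0.16\,\eta GN$ over each such period. Its increments are at most $\eta G$, so $x_t\to-\infty$.

\smallskip\noindent\emph{Step 2: the physics loss is restored in every period.}
We claim that in every period, including the first,
\begin{equation}\label{eq:restore}
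\sum_{j<3N}\omega_jr_j^2\le\frac85\sum_{j<3N}r_j=\frac85\,\delta N^2 .
\end{equation}
By \eqref{eq:omega}, $\omega_j\le\alpha^j+(1-\alpha)\sum_{i=1}^j\alpha^{j-i}/(1+r_i)$. Also $r_j\le\delta j$, $r_{i+k}\le r_i+\delta k$, and $r_j=0$ for $2N\le j<3N$. Therefore
\[
\sum_{j<3N}\omega_jr_j^2\le\delta^2\sum_{j\ge0}j^2\alpha^j
+\sum_{i=1}^{2N-1}\frac{1-\alpha}{1+r_i}\sum_{k\ge0}\alpha^k(r_i+\delta k)^2 .
\]
Now use $\sum_kk\alpha^k\le(1-\alpha)^{-2}$, $\sum_kk^2\alpha^k\le2\alpha(1-\alpha)^{-3}$, and the integral comparison $\sum_{i=1}^{2N-1}(1+r_i)^{-1}\le(2/\delta)\ln(1+\delta N)$. The right side is at most
\[
\frac{2\alpha\delta^2}{(1-\alpha)^3}+\delta N^2+\frac{4N\delta}{1-\alpha}+\frac{4\alpha\delta\ln(1+\delta N)}{(1-\alpha)^2}
=\frac{\delta}{(1-\alpha)^2}\Bigl[2D+\nu^2+4\nu+4\alpha\ln\Bigl(1+\frac{D\nu}{\alpha}\Bigr)\Bigr].
\]
By concavity, $\alpha\ln(1+D\nu/\alpha)\le\ln(1+D\nu)<10$. The bracket is thus at most $\nu^2+20\nu+40$, which is at most $\frac85\nu^2$ for $\nu\ge36$. This proves \eqref{eq:restore}.

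\smallskip\noindent\emph{Step 3: the steps are bounded.}
From \eqref{eq:omega}, $r_t\le r_{t-1}+\delta$ and $\omega_{t-1}\le1$, we get
\[
\omega_tr_t\le\alpha\,\omega_{t-1}r_{t-1}+\alpha\delta+(1-\alpha)=\alpha\,\omega_{t-1}r_{t-1}+(1-\alpha)(D+1).
\]
Since $r_0=0$, it follows that $\omega_tr_t\le D+1$, and hence $|y_{t+1}-y_t|\le\eta GD/2$. Define
\[
H_t=\sum_{i<t}P_i\,(y_{i+1}-y_i).
\]
By \eqref{eq:xy} and \eqref{eq:restore}, the change of $H_t$ over each period is nonnegative. Its increments are bounded, so $\inf_tH_t>-\infty$.

\smallskip\noindent\emph{Step 4: interpolation.}
On $U_t$ define $F(z,y)=H_t+P_t(y-y_t)$ and $J=(0,P_t)$. We verify \eqref{eq:wells} on $E=\bigcup_tU_t$ with
\[
K=\frac{(4D+1)\epsilon\delta}{\eta G}.
\]
For two points of the same disc, the left side is zero and the right side is nonnegative. Let $\theta=(z,y)\in U_i$ and $\theta'=(z',y')\in U_j$, with $k=j-i\ge1$, and put $\bar P=(P_i+P_j)/2$. The left side of \eqref{eq:wells} equals
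\[
\sum_{t=i}^{j-1}(P_t-\bar P)(y_{t+1}-y_t)+(P_j-\bar P)(y'-y_j)-(P_i-\bar P)(y-y_i).
\]
We have $|P_t-\bar P|\le\epsilon\delta k/2$ for $i\le t\le j$. The absolute value of this expression is therefore at most $\epsilon\delta\eta Gk^2(\frac D4+\frac1{20})$. On the other hand, $\|\theta'-\theta\|\ge\frac35\eta Gk-2\rho\ge\eta Gk/2$ and $|P_j-P_i|\le\epsilon\delta k$. So the right side of \eqref{eq:wells} is at least
\[
\epsilon\delta\eta Gk^2\Bigl(\frac D4+\frac1{16}-\frac1{4(4D+1)}\Bigr)\ge\epsilon\delta\eta Gk^2\Bigl(\frac D4+\frac1{20}\Bigr).
\]
Thus \eqref{eq:wells} holds for both orders of $\theta$ and $\theta'$.

By Step 3, the extension $\tilde F$ of Lemma~\ref{lem:extend} is bounded below. Take $\Lo=\tilde F-\inf\tilde F$. Since $D<296$ and $\chi\ge10^6$,
\[
K=D(4D+1)\frac{(1-\alpha)\epsilon}{\alpha\eta G}\le5\cdot10^5\,\frac{(1-\alpha)\epsilon}{\alpha\eta G}\le L_p .
\]
Step 1 and Lemma~\ref{lem:realize} complete the proof.
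\end{proof}

\section{Convergence analysis}\label{sec:convergence}

We now show that a small lag number excludes this behaviour. The data loss may still increase at individual steps. We charge each increase to an energy stored in the EMA, following the storage-function method of dissipativity theory \cite{willems,hl}. Throughout, let
\[
m_t=w_tQ_t\ge\|w_t\p_t\|,\qquad E_0=\frac{\alpha\,w_{-1}^2Q_0^2}{1-\alpha}.
\]

\subsection{Bounds on the gate and on the adaptive weight}

\begin{lemma}[Gate inequalities]\label{lem:gate}
For all $t$, $\ \gamma_t+c\,s_t^-\le1$ and $\gamma_t^2+(s_t^-)^2\le1+M^2$.
\end{lemma}

\begin{proof}
Write $s=s_t^-$. The case $s=0$ is clear. If $0<s\le2M$, then $\gamma_t\le\frac12$, and the two expressions are at most $\frac12+2M(1-M)\le1$ and $\frac14+4M^2\le1+M^2$. If $2M\le s\le1$, they are at most $M/s+cs$ and $M^2/s^2+s^2$. These functions of $s$ are convex. Their values at $s=2M$ were just bounded, and their values at $s=1$ are $1$ and $1+M^2$.
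\end{proof}

\begin{lemma}[Growth of the physics gradient]\label{lem:drift}
Under Assumptions~\ref{ass:grad} and~\ref{ass:phys}, if $\chi\le\frac14$, then $\alpha Q_{t+1}\le\frac{1+3\alpha}{4}\,Q_t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
If $\alpha G/\epsilon\le\frac14$, then $\alpha Q_{t+1}/Q_t\le\max\{\alpha,\alpha G/\epsilon\}\le\max\{\alpha,\frac14\}\le\frac{1+3\alpha}4$. Otherwise $L_p<\infty$ and $2\alpha\eta L_p\Lambda\le(1-\alpha)/4$. Since $\|\dd_t\|\le a_t+w_tQ_t\le2\Lambda Q_t$,
\[
\alpha Q_{t+1}\le\alpha Q_t+\alpha\eta L_p\|\dd_t\|\le\Bigl(\alpha+\frac{1-\alpha}4\Bigr)Q_t .\qedhere
\]
\end{proof}

The next lemma allows a variable retention factor $\alpha_t$, which is needed in Section~\ref{sec:safe}. For the iteration \eqref{eq:cggs}, $\alpha_t=\alpha$.

\begin{lemma}[Stored energy]\label{lem:storage}
Let $w_t=\alpha_tw_{t-1}+(1-\alpha)\lambda_t$ with $0\le\alpha_t\le\alpha$. Let $\beta>0$ satisfy $\beta\ge\alpha$ and $\alpha_{t+1}Q_{t+1}\le\beta Q_t$ for all $t\ge0$. Define
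\[
Z_t=\frac{(\alpha_tw_{t-1}Q_t)^2}{2\beta(1-\alpha)} .
\]
Then $Z_0\le E_0/2$ and
\[
Z_{t+1}-Z_t\le\gamma_ta_tm_t-\frac{1-\beta}{1-\alpha}\,m_t^2 .
\]
\end{lemma}

\begin{proof}
The bound on $Z_0$ follows from $\alpha_0^2\le\alpha\beta$. Put $n_t=\alpha_tw_{t-1}Q_t$. Since $Q_t\le\|\p_t\|+\epsilon$, we have $m_t\le n_t+(1-\alpha)\gamma_ta_t$. Multiplying by $m_t$ and using $n_tm_t\le n_t^2/(2\beta)+\beta m_t^2/2$ gives
\[
m_t^2\le(1-\alpha)Z_t+\tfrac\beta2m_t^2+(1-\alpha)\gamma_ta_tm_t .
\]
By hypothesis $n_{t+1}\le\beta m_t$, so $(1-\alpha)Z_{t+1}\le\frac\beta2m_t^2$. Add the two inequalities and divide by $1-\alpha$.
\end{proof}

\subsection{Descent with a lagging weight}

\begin{lemma}[Compensated descent]\label{lem:descent}
Let $\mu=2/(3c)$. Whatever the value of $w_t\ge0$,
\[
\langle\g_t,\dd_t\rangle-\tfrac16\|\dd_t\|^2\ \ge\ \tfrac c2\,a_t^2+\mu\bigl(\gamma_ta_tm_t-\tfrac34m_t^2\bigr).
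\]
\end{lemma}

\begin{proof}
We drop the index $t$. The left side equals $\frac56a^2+\frac23w\langle\g,\p\rangle-\frac16w^2\|\p\|^2$, which is at least $\frac56a^2-\frac23s^-am-\frac16m^2$. By Lemma~\ref{lem:gate}, $\frac23s^-+\mu\gamma=\mu(cs^-+\gamma)\le\mu$. The difference between the two sides is therefore at least
\[
\frac{5-3c}{6}\,a^2-\frac{2}{3c}\,am+\frac{3-c}{6c}\,m^2 .
\]
The diagonal coefficients are positive, so this form is nonnegative as soon as $c(5-3c)(3-c)\ge4$. Finally,
\[
c(5-3c)(3-c)-4=(1-c)(11c-3c^2-4)\ge0\qquad\text{for }c\in[\tfrac12,1],
\]
because the last factor is concave and is positive at both endpoints.
\end{proof}

\subsection{Convergence rate}

\begin{thm}[Convergence of CGGS with momentum]\label{thm:main}
Let Assumptions~\ref{ass:data}--\ref{ass:phys} hold. Let $\alpha\in[0,1)$, $\eta\le1/(3L)$ and $\chi\le1/4$. Then the iterates \eqref{eq:cggs} satisfy
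\begin{equation}\label{eq:sum}
\sum_{t=0}^\infty\|\nabla\Ld(\theta_t)\|^2\le\frac{2(\Delta+\eta E_0)}{c\,\eta}.
\end{equation}
In particular $\nabla\Ld(\theta_t)\to0$, and for every $T\ge1$,
\[
\min_{0\le t<T}\|\nabla\Ld(\theta_t)\|^2\le\frac{2(\Delta+\eta E_0)}{c\,\eta\,T}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:drift}, Lemma~\ref{lem:storage} applies with $\alpha_t=\alpha$ and $\beta=(1+3\alpha)/4$. For this choice $(1-\beta)/(1-\alpha)=\frac34$. Consider
\[
V_t=\Ld(\theta_t)-\mathcal L^*+\eta\mu Z_t,
\]
which is a nonnegative function of the state $(\theta_t,w_{t-1})$. Since $L\eta/2\le\frac16$, inequality \eqref{eq:smooth} and Lemma~\ref{lem:descent} give
\[
\Ld(\theta_{t+1})-\Ld(\theta_t)\le-\frac{c\eta}2a_t^2-\eta\mu\bigl(\gamma_ta_tm_t-\tfrac34m_t^2\bigr)
\le-\frac{c\eta}2a_t^2-\eta\mu(Z_{t+1}-Z_t).
\]
Thus $V_{t+1}\le V_t-\frac{c\eta}2a_t^2$. Summing over $t$ proves \eqref{eq:sum}, because $\mu\le\frac43$ implies $V_0\le\Delta+\eta E_0$.
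\end{proof}

\begin{remark}[Comparison with the instantaneous case]
At $\alpha=0$ we have $\chi=E_0=0$. Theorem~\ref{thm:main} then gives the bound \eqref{eq:old} for all $\eta\le1/(3L)$, a range that strictly contains $\eta\le c/(4L)$. For $\alpha>0$, the only change in the bound is the initial energy $\eta E_0$, which vanishes if the weight starts at zero.
\end{remark}

\begin{remark}[Runs with balanced gradients]
The theorem allows any valid $\Lambda$. If the initial weight and the ratios $\|\g_t\|/\|\p_t\|$ along a run are at most $\Lambda$, then $\eta\le(1-\alpha)/(8\alpha L_p\Lambda)$ ensures $\chi\le\frac14$, however small $\epsilon$ is.
\end{remark}

Together with Theorem~\ref{thm:diverge}, this determines the order of the admissible learning rate. Fix $\alpha,\kappa,\epsilon,G,L$, a finite $L_p$, and $w_{-1}=1$. Let $\eta^*$ be the supremum of all $\eta_0$ such that $\g_t\to0$ on every run with $\eta\le\eta_0$ that satisfies Assumptions~\ref{ass:data}--\ref{ass:phys}.

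\begin{corollary}[Order of the largest safe learning rate]\label{cor:order}
If $\epsilon\le10^{-6}\alpha G$, then
\[
\min\Bigl\{\frac1{3L},\ \frac18\cdot\frac{(1-\alpha)\epsilon}{\alpha GL_p}\Bigr\}\ \le\ \eta^*\ \le\
\min\Bigl\{\frac2L,\ 5\cdot10^5\cdot\frac{(1-\alpha)\epsilon}{\alpha GL_p}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Take $\Lambda=G/\epsilon$. Theorem~\ref{thm:main} gives the lower bound, and Theorem~\ref{thm:diverge} gives the second upper bound. For the first, take $\eta=2/L$, $\Lo=0$, $\Ld(\theta)=L\theta^2/2$ and $\theta_0=G/L$. Then $\theta_{t+1}=-\theta_t$.
\end{proof}

The full algorithm of \cite{gw} adds a fixed multiple $\e_t$ of the gradient of a logical penalty, and a remark there treats it as a perturbation. The Lyapunov function makes that remark quantitative.

\begin{corollary}[Logical constraint]\label{cor:logic}
Replace the last equation of \eqref{eq:cggs} by $\theta_{t+1}=\theta_t-\eta(\dd_t+\e_t)$, where the vectors $\e_t$ are arbitrary with $\|\e_t\|\le G$. Let Assumptions~\ref{ass:data}--\ref{ass:phys} hold, let $\eta\le1/(4L)$, and let $\chi\le1/6$ with $\Lambda=\Lambda_{\max}$. Then
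\[
\frac1T\sum_{t<T}\|\g_t\|^2\le\frac{4(\Delta+\eta E_0)}{c\,\eta\,T}+\frac{20}{T}\sum_{t<T}\|\e_t\|^2 .
\]
\end{corollary}

\begin{proof}
Now $\|\dd_t+\e_t\|\le3\Lambda Q_t$, so the proof of Lemma~\ref{lem:drift} goes through for $\chi\le\frac16$. In the smoothness inequality, use $\|\dd_t+\e_t\|^2\le\frac43\|\dd_t\|^2+4\|\e_t\|^2$ and $-\langle\g_t,\e_t\rangle\le\frac c4a_t^2+\frac1c\|\e_t\|^2$. The proof of Theorem~\ref{thm:main} then gives
\[
V_{t+1}\le V_t-\frac{c\eta}4a_t^2+\eta\Bigl(\frac1c+\frac12\Bigr)\|\e_t\|^2 .
\]
Sum over $t<T$ and use $c\ge\frac12$.
\end{proof}

\subsection{The threshold under the original assumptions}

When $L_p=\infty$, a different stored energy gives a constant that nearly matches Proposition~\ref{prop:alternate}.

\begin{thm}[Convergence without smoothness of the physics loss]\label{thm:threshold}
Let Assumptions~\ref{ass:data} and~\ref{ass:grad} hold, and suppose that
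\[
b:=1-\frac{M}{1+\alpha}-(1+M^2)\,\Theta>0 .
\]
If $\eta\le b/(16L)$, then the iterates \eqref{eq:cggs} satisfy
\[
\sum_{t=0}^\infty\|\nabla\Ld(\theta_t)\|^2\le\frac2b\Bigl(\frac\Delta\eta+\frac{\alpha G\epsilon\,w_{-1}^2}{1-\alpha}\Bigr).
\]
\end{thm}

\begin{proof}
Put $\xi_t=\epsilon\bigl((1+\alpha)w_{t-1}-\alpha\lambda_t\bigr)$ and $k=\epsilon^2(1+\alpha)/(1-\alpha)$. Expanding the EMA recursion verifies the identities
\[
w_t=\frac{\lambda_t}{1+\alpha}+\frac{\alpha\,\xi_t}{(1+\alpha)\epsilon},\qquad
\xi_t^2+kw_t^2=\epsilon^2\lambda_t^2+kw_{t-1}^2 .
\]
All sums below run over $t<T$. Let $R=kw_{-1}^2$. Since $\lambda_t\|\p_t\|\le\gamma_ta_t$ and $\epsilon\lambda_t\le\gamma_ta_t$, the identities give
\begin{equation}\label{eq:xi}
w_t\|\p_t\|\le\frac{\gamma_ta_t}{1+\alpha}+2\Theta|\xi_t|,\qquad
\sum\xi_t^2\le\sum\gamma_t^2a_t^2+R .
\end{equation}
By the first bound and \eqref{eq:gate},
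\[
\langle\g_t,\dd_t\rangle\ge a_t^2-s_t^-a_tw_t\|\p_t\|
\ge\Bigl(1-\frac M{1+\alpha}\Bigr)a_t^2-\Theta\bigl((s_t^-)^2a_t^2+\xi_t^2\bigr).
\]
The second bound in \eqref{eq:xi} and Lemma~\ref{lem:gate} then yield $\sum\langle\g_t,\dd_t\rangle\ge b\sum a_t^2-\Theta R$.

Next, $\Theta<1$ and $\|\dd_t\|\le2a_t+2\Theta|\xi_t|$, so $\sum\|\dd_t\|^2\le16\sum a_t^2+8\Theta R$. Summing \eqref{eq:smooth} with $L\eta/2\le b/32$ gives
\[
\frac\Delta\eta\ge\frac b2\sum a_t^2-\frac54\,\Theta R .
\]
Since $\Theta R=\alpha G\epsilon w_{-1}^2/(2(1-\alpha))$, the claim follows on letting $T\to\infty$.
\end{proof}

\begin{remark}[The critical ratio]
Consider the exact gate with $\alpha>0$. Call the supremum of the ratios $G/\epsilon$ for which Assumptions~\ref{ass:data} and~\ref{ass:grad} guarantee convergence at some positive learning rate the critical ratio. Theorem~\ref{thm:threshold} and Proposition~\ref{prop:alternate} show that it lies between
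\[
\frac{2(1+\alpha)}{\alpha}\cdot\frac{1-M_\kappa/(1+\alpha)}{1+M_\kappa^2}
\qquad\text{and}\qquad
\frac{2(1+\alpha)}{\alpha}\,(1+e^{-\kappa}).
\]
Since $M_\kappa\le1/(e\kappa)$, both bounds tend to $2(1+\alpha)/\alpha$ as $\kappa\to\infty$. For the values $\alpha=0.9$ and $\kappa=5$ used in \cite{gw}, we have $M_5<0.056$, and the critical ratio lies in $[4.08,\,4.26]$. For a small regularization $\epsilon$, the bound \eqref{eq:old} therefore cannot be extended to this momentum without a further hypothesis.
\end{remark}

\section{Proposed safeguard for the moving average}\label{sec:safe}

\subsection{The update rule}

Both divergent examples keep an old weight while the physics gradient grows. We therefore discount the old weight by that growth:
\begin{equation}\label{eq:safe}
w_t=\alpha\min\Bigl\{1,\frac{Q_{t-1}}{Q_t}\Bigr\}\,w_{t-1}+(1-\alpha)\lambda_t,\qquad Q_{-1}:=Q_0 .
\end{equation}
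This rule stores one extra scalar. It agrees with the original update at every step at which $Q_t$ does not increase.

\begin{thm}[Convergence of safeguarded CGGS]\label{thm:safe}
Let Assumption~\ref{ass:data} hold, let $\alpha\in[0,1)$, and let the vectors $\p_t$ be arbitrary. Use the weight \eqref{eq:safe} in \eqref{eq:cggs}, and put $\bar\gamma=\sigma(\kappa)$.
\begin{enumerate}[(i)]
\item If $\eta\le1/(3L)$, then \eqref{eq:sum} holds.
\item If $\eta<2/(L(1+\bar\gamma))$, then, with $h=\max\{1,\eta L\}$ and $c_h=(1+\bar\gamma)\bigl(1-\frac h2(1+\bar\gamma)\bigr)>0$,
\[
\sum_{t=0}^\infty\|\nabla\Ld(\theta_t)\|^2\le\frac{\Delta+\eta E_0}{c_h\,\eta}.
\]
\item If $\eta>2/(L(1+\bar\gamma))$ and $w_{-1}>0$, then there are convex, nonnegative, smooth losses on $\mathbb R$ satisfying Assumption~\ref{ass:data}, and an initial point, for which $\|\g_t\|$ is a positive constant.
\end{enumerate}
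\end{thm}

\begin{proof}
The retention factor $\alpha_t=\alpha\min\{1,Q_{t-1}/Q_t\}$ satisfies $\alpha_{t+1}Q_{t+1}\le\alpha Q_t$.

(i) Lemma~\ref{lem:storage} applies with $\beta=(1+3\alpha)/4\ge\alpha$. The rest of the proof of Theorem~\ref{thm:main} uses only Assumption~\ref{ass:data}.

(ii) Lemma~\ref{lem:storage} with $\beta=\alpha$ gives $Z_{t+1}-Z_t\le\bar\gamma a_tm_t-m_t^2$. If $\alpha=0$, the same inequality holds with $Z_t=0$, since then $m_t\le\bar\gamma a_t$. Put $\mu_h=h+(h-1)/\bar\gamma$. From $1\le h<2/(1+\bar\gamma)$ we get $h\le\mu_h<1/\bar\gamma\le2$. Completing the square,
\begin{align*}
\langle\g_t,\dd_t\rangle-\tfrac h2\|\dd_t\|^2
&\ge(1-\tfrac h2)a_t^2-(h-1)a_tm_t-\tfrac h2m_t^2\\
&=c_ha_t^2+\mu_h(\bar\gamma a_tm_t-m_t^2)+(\mu_h-\tfrac h2)(m_t-\bar\gamma a_t)^2 .
\end{align*}
By \eqref{eq:smooth}, the nonnegative quantity $\Ld(\theta_t)-\mathcal L^*+\eta\mu_hZ_t$ decreases by at least $c_h\eta a_t^2$ at step $t$. Its initial value is at most $\Delta+\eta E_0$.

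(iii) For $P>0$ put
\[
\gamma'=\frac{\bar\gamma P}{P+\epsilon},\qquad L'=\frac{2}{\eta(1+\gamma')},\qquad \theta_0=\frac{w_{-1}(P+\epsilon)}{\bar\gamma L'} .
\]
Choose $P$ so large that $L'\le L$ and $L'\theta_0P\ge\epsilon$. Let $\Ld(\theta)=L'\theta^2/2$, and let $\Lo$ be the Huber function with derivative $P\operatorname{sign}\theta$ for $|\theta|\ge\theta_0$. At the points $\pm\theta_0$, both gates equal $\bar\gamma$, $Q_t$ takes the same value, and $\lambda_t=w_{-1}$. By induction $w_t=w_{-1}$ and $\dd_t=L'(1+\gamma')\theta_t$, so $\theta_{t+1}=-\theta_t$.
\end{proof}

The learning-rate limit $2/(L(1+\sigma(\kappa)))$ is thus exact and does not depend on $\alpha$. For $\kappa=5$ it exceeds $1/L$, whereas \eqref{eq:old} allows about $0.236/L$. Since the $\p_t$ are arbitrary, the collocation points may also be resampled at every step.

\subsection{Differentiation from prior art}

\begin{itemize}
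\item \textbf{Vs.\ inexact gradient descent.} At $\alpha=0$, CGGS is gradient descent with relative error at most $\bar\gamma$. The limit $2/(L(1+\bar\gamma))$ is familiar in that setting; see \cite{vg} for convex objectives. For $\alpha>0$, the relative error $\|w_t\p_t\|/\|\g_t\|$ can exceed one, even under \eqref{eq:safe}. The new content of Theorem~\ref{thm:safe} is that the same limit holds for every momentum.
\item \textbf{Vs.\ alignment conditions.} The general framework of Hu, Ho and Yu \cite{hhy} requires each update to be aligned with the gradient of a fixed function of $\theta$. Our Lyapunov function also depends on the stored weight, as anticipated in \cite{gw}.
\item \textbf{Vs.\ Bloop.} Hsieh et al.\ \cite{bloop} prove convergence of a stochastic method that projects the auxiliary gradient orthogonally to an EMA of the main gradient. Their weight is fixed, so the feedback between the weight and the size of the auxiliary gradient does not arise.
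\item \textbf{Vs.\ AMSGrad.} Reddi, Kale and Kumar \cite{reddi} used periodic gradients to defeat the moving average in Adam, and repaired the method by a one-sided correction. Proposition~\ref{prop:alternate} and rule \eqref{eq:safe} are in that spirit. Their examples use online or stochastic losses, whereas ours use two fixed smooth functions and exact gradients.
\end{itemize}

\section{Conclusion}

The $O(1/T)$ guarantee for CGGS extends to every momentum $\alpha<1$, with the same descent constant, provided the lag number is small. Up to an absolute constant, this proviso cannot be weakened: at large lag the data loss can grow without bound, even when it is convex. For small $\epsilon$, a worst-case guarantee for the original moving average requires a learning rate proportional to $\epsilon$. Discounting the stored weight when the physics gradient grows removes this restriction.

\paragraph{Limitations and future work.}
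The constants $1/4$ and $10^6$ are far apart, and the exact threshold for finite $L_p$ remains open. The divergent examples are worst cases within the stated assumptions; we do not claim that they occur for a particular SEIR network, and we have not tested the safeguard numerically. As in \cite{gw}, the guarantees concern stationarity of the data loss with exact data gradients, and they do not imply a small physics residual. The logical penalty is handled only as a perturbation.

\begin{thebibliography}{99}

\bibitem{alm} D.~Azagra, E.~Le~Gruyer and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of $1$-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274 (2018). arXiv:1706.02235.

\bibitem{du} Y.~Du, W.~M.~Czarnecki, S.~M.~Jayakumar, M.~Farajtabar, R.~Pascanu and B.~Lakshminarayanan. Adapting auxiliary losses using gradient similarity. arXiv:1812.02224, 2018.

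\bibitem{gw} N.~Golooba and W.~A.~Woldegerima. Resolving gradient pathology in physics-informed epidemiological models. arXiv:2603.23799, 2026.

\bibitem{he} Y.~He et al. MetaBalance: improving multi-task recommendations via adapting gradient magnitudes of auxiliary tasks. arXiv:2203.06801, 2022.

\bibitem{bloop} Y.-G.~Hsieh, J.~Thornton, E.~Ndiaye, M.~Klein, M.~Cuturi and P.~Ablin. Careful with that scalpel: improving gradient surgery with an EMA. \emph{ICML}, 2024. arXiv:2402.02998.

\bibitem{hl} B.~Hu and L.~Lessard. Dissipativity theory for Nesterov's accelerated method. \emph{ICML}, 2017.

\bibitem{hhy} Z.~Hu, K.~Ho and Y.~Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

\bibitem{raissi} M.~Raissi, P.~Perdikaris and G.~E.~Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378 (2019), 686--707.

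\bibitem{reddi} S.~J.~Reddi, S.~Kale and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.

\bibitem{thg} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161 (2017), 307--345.

\bibitem{vg} P.~Vernimmen and F.~Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

\bibitem{wang} S.~Wang, Y.~Teng and P.~Perdikaris. Understanding and mitigating gradient pathologies in physics-informed neural networks. arXiv:2001.04536, 2020.

\bibitem{willems} J.~C.~Willems. Dissipative dynamical systems, part I: general theory. \emph{Arch. Ration. Mech. Anal.} 45 (1972), 321--351.

\end{thebibliography}

\end{document}
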